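# Universality of One Gradient Step When the Training Distribution Can Be Chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training distribution can carry a program in its sampling probabilities, and a learner built for the purpose can decode and run it. Medvedev et al. asked whether such a learner is needed: given a suitable training distribution, can ordinary gradient descent, with standard activations and random initialization, learn every function of size $s$ on $n$ inputs in time $\mathrm{poly}(n,s)$? We show that it can, for Boolean inputs and all $s\le 2^{n^{1-\beta}}$, where $\beta>0$ is any constant. The network is fully connected, has independent Gaussian weights, and receives only the $n$ input bits. A single gradient step on the square loss suffices, and the training distribution is pointwise within a constant factor of uniform.

## 1 Introduction

A mismatch between the training and test distributions can make learning easier. Pérez-Guijarro [1] showed that, if one-way functions exist, this is true even for the best efficient learner. The key idea, which also appears in [2], is to write an advice string into the probabilities with which the inputs are sampled. The learner estimates these probabilities, recovers the advice, and uses it to evaluate the target.

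Medvedev et al. [3] study the same effect under the name *positive distribution shift*. Building on the simulations of [4, 5], they show that gradient descent can decode any circuit from the training distribution [3, Theorem 3.2]. However, their network needs either a specially designed topology and activation, or a specially designed initialization. Their Open Question 3.3 asks whether standard gradient descent, with standard activations and an initialization such as a Gaussian one, achieves the same with polynomial time and samples. They prove positive results for parities and juntas using layerwise training. Other guarantees for deep networks assume that the target has a favorable hierarchical structure [6, 7]. There is also experimental evidence that designed data can instill complex behavior in a model [8].

In this work, we answer the question affirmatively for all sizes up to $2^{n^{1-\beta}}$, with a single polynomial in $s$. There are two difficulties. The distribution must be fixed without seeing the random weights, so no neuron can be assigned a role. Moreover, the circuit may be much larger than the input, so its gates cannot be assigned to input coordinates. We therefore write the advice into the Fourier coefficients of the sampling probabilities. After one gradient step, each middle layer approximately applies a quadratic map determined by these coefficients, and we design this map so that its iterates evaluate the circuit.

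Several tools are borrowed. These are the study of one large gradient step [9], the kernels of random layers [10], centered and nearly linear activations [11], Gaussian conditioning [12], set families with small intersections [13], and the restoration of noisy bits between gates [14].

Section 2 defines the learner and the quadratic map. Section 3 states the theorem and reduces it to three lemmas. Section 4 discusses its limits, and the appendices contain the two longer proofs.

## 2 Notation and Definitions

Inputs lie in $\{\pm1\}^n$, and circuits have fan-in two. Fix $\beta\in(0,1)$, and assume that $n$ is sufficiently large and $n\le s\le 2^{n^{1-\beta}}$. Constants may depend on $\beta$. A *labeling rule* is a conditional distribution of $y\in\{\pm1\}$ given $x$, and $\bar y(x)$ denotes its mean.

**Definition 1** [3]. An algorithm *f-PDS learns* a class if, for every labeling rule and test distribution $D^E$, there is a training distribution $D^T$ with the following property. For every $m$, the algorithm, run with precision $m$ on i.i.d. labeled samples from $D^T$, has expected error under $D^E$ at most $1/m$ above the best error in the class.

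We use the parameters
$$R=\lceil 6\beta^{-1}\log_n s\rceil,\quad k=200R+1,\quad \tau=n^{-\Gamma},\quad L=3C_1s+7,\quad \varepsilon=(sm)^{-C_2},$$
where $C_1,\Gamma,C_2$ are large integer constants, chosen in this order. Note that $\tau^{-k}=s^{O(1)}$. Let $\kappa=1/\sqrt{2\pi}$ and $q=\mathbb E\tanh^2(\tau \mathsf Z)\in[\tau^2/2,\tau^2]$, where $\mathsf Z$ is standard normal. The GELU activation is $\sigma(z)=z\,\mathbb P(\mathsf Z\le z)$.

**Definition 2.** The learner $\mathcal A$ initializes the following fully connected network $N$, with independent centered Gaussian weights.

| Layer | Width | Activation | Weight variance | Bias |
|---|---|---|---|---|
| $1$ | $w_1=\tau^{-5k}\varepsilon^{-18}$ | $\tanh$ | $\tau^2/n$ | $0$ |
| $2$ | $w=\varepsilon^{-24}$ | $\sigma$ | $\varepsilon^2/(qw_1)$ | $-2\kappa\varepsilon^2$ |
| $3,\dots,L-1$ | $w$ | $\sigma$ | $4/w$ | $-2\kappa\varepsilon^2$ |
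| $L$ | $w_L=\varepsilon^{-4}$ | $\sigma$ | $4/(\varepsilon^2w)$ | $0$ |
| output | $1$ | none | $1/w_L^2$ | $-2$ |

Given $S=\varepsilon^{-4}$ samples, it takes one gradient step on $\frac1{2S}\sum_j(N(x_j)-y_j)^2$, with learning rate $\eta=\varepsilon^5$ for all weights and biases. It predicts with the sign of the updated network $N'$.

The learner depends only on $(n,s,m)$ and uses $\mathrm{poly}(s,m)$ operations on real numbers.

Next, we introduce the objects that describe $N'$. Let
$$K(x,x')=q^{-1}\,\mathbb E[\tanh(u\cdot x)\tanh(u\cdot x')],\qquad B(x,x')=\mathbb E[\sigma'(\mathsf Z)\sigma'(\mathsf Z')],$$
where $u\sim\mathcal N(0,\tau^2I/n)$, and $\mathsf Z,\mathsf Z'$ are standard normal with correlation $K(x,x')$. Write $\chi_U(x)=\prod_{i\in U}x_i$, and let $U+V$ denote symmetric difference. Both kernels depend only on $x\cdot x'$, and both $\tanh$ and $\sigma'-\frac12$ are odd. Hence
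$$K(x,x')=\sum_U K_U\chi_U(x)\chi_U(x'),\qquad B(x,x')=\tfrac14+\sum_U B_U\chi_U(x)\chi_U(x'),$$
where the sums run over sets of odd size. The coefficients are nonnegative and depend only on $j=|U|$, so we also write $K_j,B_j$.

Let $H$ be the Euclidean space with orthonormal basis $\{\mathbf e_U:|U|\text{ odd}\}$. Define the unit vector $\psi(x)=\sum_U\sqrt{K_U}\chi_U(x)\mathbf e_U$, and put $\alpha_b(x)=b\cdot\psi(x)$ for $b\in H$. For an odd function $c$ on the cube, define
$$\Phi(b)=\mathbb E_{x,x'}\big[(1+c(x))\,\alpha_b(x)\,B(x,x')\,(1+c(x'))\,\alpha_b(x')\,\psi(x)\big].\tag{1}$$
Expectations over inputs are uniform unless stated otherwise. The symbol $\propto$ means equality up to a positive factor.

**Definition 3.** An *approximate orbit* for $(c,\lambda,x)$ is a sequence of unit vectors $b_2,\dots,b_t\in H$ such that
$$b_2\propto\psi(x)+\lambda\Phi(\psi(x))+\xi_1,\qquad b_{\ell+1}\propto\Phi(b_\ell)+\xi_\ell\quad(2\le \ell<t),$$
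where $\|\xi_1\|\le\tau^{k/2}$ and $\|\xi_\ell\|\le\tau^{6k}$ for $\ell\ge2$.

## 3 Universality of One Gradient Step

One might expect that decoding advice requires a decoder to be built into the network. The following result shows that random weights are enough.

**Theorem 1.** *Let $f:\{\pm1\}^n\to\{\pm1\}$ have a circuit of size $s$. For every labeling rule, there is a distribution $D^T$ with $\frac14\le 2^nD^T(x)\le4$ such that, for every $m$ and every input $x$, the network trained by $\mathcal A$ on $D^T$ satisfies*
$$\mathbb P\big(\operatorname{sign}N'(x)\ne f(x)\big)\le 1/m .$$
*The probability is over the training set and the initialization.*

Taking $f$ to be a circuit with the smallest error under $D^E$ gives the following.

**Corollary 1.1.** *$\mathcal A$ f-PDS learns circuits of size $s$ with $\mathrm{poly}(s,m)$ time and samples.*

This covers noiseless, noisy and agnostic labels. It also covers targets computed by ReLU networks with weights of polynomial bit length, since circuits simulate these with polynomial overhead.

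The proof rests on three lemmas. The first says that the kernel coefficients vary regularly with the degree.

**Lemma 1.** *For all odd $j\le n-2$, the numbers $K_1$, $B_1$, $K_{j+2}/(\tau^4K_j)$ and $B_{j+2}/B_j$ lie between $n^{-O(1)}$ and $n^{O(1)}$, with constants independent of $\Gamma$.*

*Proof.* Use $\tanh z=\int_0^\infty\frac{\sin tz}{\sinh(\pi t/2)}dt$ and
$$\mathbb E[\sin(t\,u\cdot x)\sin(t'u\cdot x')]=e^{-\tau^2(t^2+t'^2)/2}\sinh(\tau^2tt'\,x\cdot x'/n).$$
Expanding in characters gives
$$qK_j=\int_0^\infty\!\!\int_0^\infty\tanh^j\!\Big(\frac{\tau^2tt'}{n}\Big)\frac{\cosh^n(\tau^2tt'/n)\,e^{-\tau^2(t^2+t'^2)/2}}{\sinh(\pi t/2)\sinh(\pi t'/2)}\,dt\,dt'.$$
The right side is defined and log-convex for all real $j\ge1$. The numerator of the last fraction is at most $1$, so the integral is at most $(\tau^2/n)^jO(j)^{2j}$. Restricting to $[1,2]^2$ shows that it is $\Omega((\tau^2/2n)^j)$. Therefore $F(j)=\log_n(\tau^{2-2j}K_j)$ is convex, with $|F(j)|=O(j)$ for $j\le3n$. The claim for $K$ follows from
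$$F(3)-F(1)\le F(j+2)-F(j)\le (F(3j)-F(j))/j.$$

Similarly, $\sigma'(z)-\frac12=\int_0^\infty\sin(tz)\frac{(1+t^2)e^{-t^2/2}}{\pi t}dt$ gives
$$B(x,x')=\tfrac14+\sum_{r\text{ odd}}d_rK(x,x')^r,\qquad d_r=\frac1{\pi^2r!}\Big(\int_0^\infty t^{r-1}(1+t^2)e^{-t^2}dt\Big)^2 .$$
Integration by parts gives $d_{r+2}/d_r\ge r^2/(4(r+1)(r+2))\ge1/24$. Since the Fourier coefficients of $K$ are nonnegative, $B_{j+2}\ge K_1^2B_j/24$ and $d_1K_1\le B_1\le4$.

Finally, $B$ is a power series in $x\cdot x'$ with nonnegative coefficients. The degree-$j$ Fourier coefficient of $e^{t\,x\cdot x'}$ exceeds the degree-$(j+2)$ one by $\sinh^jt\,\cosh^{n-j-2}t$, whose Taylor coefficients are nonnegative. Hence $B_{j+2}\le B_j$. ∎

The second lemma writes the circuit into $c$.

**Lemma 2.** *Let $f$ have a circuit of size $s$, and let $\tau^{3-5k}\le\lambda\le\tau^{-5k}$. There is an odd function $c$ with $\|c\|_\infty\le\tau^k$ such that, for every $x$:*

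*(i) $10\le\lambda\|\Phi(\psi(x))\|\le\tau^{-k/4}$.*

*(ii) Every approximate orbit $b_2,\dots,b_t$ with $t\le L-2$ satisfies $\|\Phi(b_t)\|\ge\tau^{6k}$.*

*(iii) Every approximate orbit $b_2,\dots,b_{L-1}$ satisfies $f(x)\,\mathbb E[c\,\alpha_{b_{L-1}}]\ge\tau^{6k}$.*

*Proof.* See Appendix A. ∎

Put $\nu^2=\sum_UB_UK_U^2$, $Z_0=\mathbb E[1/(2+\bar y)]$ and $\Lambda=q\tau^{-5k}$. By Lemma 1, $n^{-O(1)}\le\nu\le2$, so Lemma 2 applies with $\lambda=4\Lambda/(\pi Z_0\nu)$. With the resulting $c$, define
$$D^T(x)=2^{-n}\frac{1+c(x)}{Z\,(2+\bar y(x))},\qquad Z=\mathbb E\Big[\frac{1+c}{2+\bar y}\Big]\in[\tfrac13,1].\tag{2}$$
The initial residual at an example is close to $2+y$. Thus the denominator cancels the labels on average, and the gradient sees the measure $1+c$. The third lemma describes the effect of this gradient.

**Lemma 3.** *Train on (2) and fix $x$. With probability at least $1-1/m$, there is an approximate orbit $b_2,\dots,b_{L-1}$ for $(c,\lambda,x)$ such that $N'(x)\propto\mathbb E[c\,\alpha_{b_{L-1}}]+e$, where $|e|<\tau^{6k}$.*

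*Proof.* See Appendix B. ∎

Theorem 1 follows from Lemma 3 and Lemma 2(iii). The bounds on $D^T$ follow from (2), which does not involve $m$.

## 4 Conclusions

We have shown that advice stored in the sampling probabilities can be executed by a randomly initialized, fully connected network after one gradient step. This answers the question of [3] for Boolean targets of size up to $2^{n^{1-\beta}}$, and in particular for all targets of polynomial size.

The result concerns what is possible in principle. The degree of the polynomial is very large. The widths, variances, constant biases and learning rate are tuned to $(n,s,m)$, although not to the target, and training stops after the first step. We do not know whether the same holds for many small steps, for networks that use only ReLU, or for sizes $s=2^{n^{1-o(1)}}$.

## Appendix A: Proof of Lemma 2

Here $G$ denotes a quantity $n^{O(k)}$ whose constant does not depend on $\Gamma$. Since $k=O(R)$, any inequality $G\tau^{aR}\le\tau^{a'R}$ with constants $a>a'$ holds once $\Gamma$ is large. We use finitely many such pairs of constants. Put $\rho=\tau^{2R}$ and $T=L-1$.

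### A.1 The map in Fourier coordinates

We take
$$c=\theta\sum_Ca_C\,\tau^{3k-|C|}\chi_C,\qquad\theta=\frac{\tau^{3-3k}}{\lambda\rho}\in[\tau^{2k},\tau^{2k-2R}].$$
The sum runs over at most $G$ sets, called *terms*. Each has odd size at most $3k$, and $|a_C|\le G$. Hence $\|c\|_\infty\le\tau^k$.

The functions $c$, $\alpha_b$, $\psi$ and $B-\frac14$ are odd in each argument. So (1) reduces to
$$\Phi(b)=\mathbb E\Big[\psi\,\alpha_b\Big(c\sum_UB_U\sqrt{K_U}\,b_U\chi_U+\tfrac14\mathbb E[c\alpha_b]\Big)\Big].$$
That is, $\Phi(b)=\theta\tau^{3k-3}Q(b,b)$, where $Q$ is the symmetric bilinear map
$$Q(b,b')_V=\sum_C\ \sum_{U+U'+V=C}a_C\,\tau^{3-|C|}\sqrt{K_UK_{U'}K_V}\;\frac{B^C_U+B^C_{U'}}2\;b_Ub'_{U'},\tag{3}$$
and $B^C_U=B_U+\frac14\mathbb 1\{U=C\}$.

The *slack* of a summand is $|U|+|U'|+|V|-|C|$. It equals twice the number of coordinates lying in at least two of $U,U',V$. By Lemma 1, a summand of slack $j$ has coefficient at most $Gn^{O(j)}\tau^j$, and there are at most $Gn^{O(j)}$ of them. Therefore, for $j=O(k)$, the summands of slack at least $j$ form a bilinear map of norm at most $G\tau^j$. In particular, $\|Q\|\le G$.

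### A.2 Construction

Choose eight disjoint *regions* of size $\lfloor(n-4)/8\rfloor$ in $\{5,\dots,n\}$. Assign two of them, an unprimed and a primed one, to each residue modulo $4$.

A *cell* is a designated $k$-subset of a region. Cells are grouped into blocks, and block $t$ uses the two regions of $t\bmod4$, with primed cells in the primed region.

- Block $2$ consists of $X$ and $X'$.
- For $3\le t<T$, block $t$ consists of $E_{t,i}$ and $E'_{t,i}$ for $0\le i\le n+C_1s$.
- Block $T$ consists of one cell $E_{\rm out}$.

We require that distinct cells share fewer than $R$ coordinates. For $1\le i\le n$, we also require that the cells with index $i$ in blocks $3$ and $4$ avoid coordinate $i$. A random $k$-subset of a region shares at least $R$ coordinates with a given cell with probability at most $\binom kR(9k/n)^R\le n^{-\beta R/2}\le s^{-3}$. It contains a given coordinate with probability $o(1)$. As there are $O(s^2)$ cells, they can be chosen greedily.

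For disjoint sets, the notation $A,A'\to A''$ *with strength $g$* denotes the term $C=A\cup A'\cup A''$, with $a_C$ chosen so that $2Q(\mathbf e_A,\mathbf e_{A'})_{A''}=g$. By Lemma 1, $|a_C|\le G|g|$. The terms are as follows.

**(a)** $\{1\},\{2\}\to X$ and $\{3\},\{4\}\to X'$, with strength $1/K_1$.

**(b)** $\{i\},X_i\to E_{3,i}$ for $1\le i\le n$, with strength $1/\sqrt{K_1}$. Here $X_i\in\{X,X'\}$ is chosen so that its term in (a) avoids $i$.

**(c)** $X,X'\to E_{3,0}$, and $X,X'\to E'_{3,i}$ for $0\le i\le n$, with strength $\rho$.

**(d)** $E_{3,i},E'_{3,i}\to E_{4,i}$ and $E_{3,i},E'_{3,i}\to E'_{4,i}$ for $0\le i\le n$, with strength $1$, together with the program terms below.

**(e)** The set $E_{\rm out}$, with $a_C=1$.

Each cell has an *intended value*. The values of $X$ and $X'$ are $x_1x_2$ and $x_3x_4$. In (b), the value of $E_{3,i}$ is $x_i$ times that of $X_i$. The cells produced in (c) have value $x_1x_2x_3x_4$. Cells that no term produces have value $0$.

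Multiplying, block $4$ holds two copies of $(v_0,\dots,v_n)$, where $v_0=1$ and $(v_1,v_2,v_3,v_4)=(x_2,x_1,x_4,x_3)$. Each other $v_i$ is $x_ix_1x_2$ or $x_ix_3x_4$. Hence $f(x)$ can be computed from these values by exactly $C_1s$ NAND gates, padding if necessary.

The later values are given by a sequence of homogeneous quadratic maps, one per block. All but the last set $v_0\leftarrow v_0^2$. The step from block $4$ to block $5$ converts to $0/1$ values by $v_i\leftarrow(v_0^2+v_iv_0)/2$ for $1\le i\le n$. Each gate then takes a round of three steps:

1. Its output wire receives $v_0^2-v_iv_j$, where $i,j$ are its inputs. Every other wire is copied by $v_l\leftarrow v_lv_0$.
2. $v_l\leftarrow v_l^2$ for all $l\ge1$.
3. $v_l\leftarrow2v_lv_0-v_l^2$ for all $l\ge1$.

The last step gives $E_{\rm out}$ the value $2v_lv_0-v_0^2=f(x)$, where $l$ is the output wire.

If wire $l$ of block $t+1$ contains the monomial $g\,v_iv_j$, we include the *program terms* $E_{t,i},E'_{t,j}\to E_{t+1,l}$ and $E_{t,i},E'_{t,j}\to E'_{t+1,l}$ with strength $g$. In the last step the target is $E_{\rm out}$.

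Keep the summands of (3) with slack at most $4R$. Let $\rho P'$ consist of those from (c), and $P$ of the others. Then, in norm,
$$Q=P+\rho P'+O(G\rho^2).\tag{4}$$

### A.3 Two tools

The first tool determines which cells can interact. A set has *type* $\mathcal T$, a family of at most three disjoint cells, if it differs from their union in at most $70R$ coordinates. The number of such coordinates is its *defect*. A set has at most one type, since $k>143R$. Every term has a type, with defect at most $2$.

Consider a summand of $P$ or $P'$, so that $|U\setminus C|\le2R$ and $|U\cap U'|\le2R$. If $U$ has a type, each of its cells has at least $k-72R>3R+2$ coordinates in $C$, and so is a cell of $C$. If $U'$ also has a type, the two types are disjoint, since $k-140R>2R$. The set $V$ then has the remaining cells of $C$ as its type, with defect at most the sum of the two defects plus $2$, provided this is at most $70R$. We call this the *type rule*.

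The second tool controls the sets near a cell. For $p:\{1,\dots,n\}\to\mathbb R$, put $p(\Delta)=\sum_{v\in\Delta}p(v)$ and
$$\|b\|_{A,p}=\sum_U|b_U|\,\tau^{-p(U+A)}.$$

**Lemma 4.** *Let $A,A'\to A''$ be a term $C$ with strength $g$ in $P$. Suppose that, for every coordinate $v$,*
$$\begin{aligned}p(v)+2\cdot\mathbb 1\{v\notin A\cup A''\}&\ge p''(v)+0.05,\\ p'(v)+2\cdot\mathbb 1\{v\notin A'\cup A''\}&\ge p''(v)+0.05,\\ p(v)+p'(v)+2\cdot\mathbb 1\{v\notin A\cup A'\}&\ge0.1.\end{aligned}$$
*If $b_C=b'_C=0$, the contribution $b''$ of this term to $2P(b,b')$ satisfies*
$$\|b''-g\,b_Ab'_{A'}\mathbf e_{A''}\|_{A'',\,p''+0.02}\le|g|\,\tau^{0.02}\,\|b\|_{A,p}\|b'\|_{A',p'}.$$
*The same holds for $P'$, in which the terms (c) have strength $1$.*

*Proof.* Write $U=A+\Delta$, $U'=A'+\Delta'$ and $V=A''+\Delta+\Delta'$. The three indicator expressions are the contributions to the slack of a coordinate in $\Delta\setminus\Delta'$, $\Delta'\setminus\Delta$ and $\Delta\cap\Delta'$, respectively. Hence
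$$\text{slack}+p(\Delta)+p'(\Delta')\ge p''(\Delta+\Delta')+0.05(|\Delta|+|\Delta'|).$$
By Lemma 1, the coefficient of the summand is at most $|g|\tau^{\text{slack}}n^{O(|\Delta|+|\Delta'|)}$, and $n^{O(1)}\le\tau^{-0.01}$. After weighting, a factor $\tau^{0.04(|\Delta|+|\Delta'|)}$ remains. It is at most $\tau^{0.02+0.02|\Delta+\Delta'|}$ unless $\Delta=\Delta'=\emptyset$. Summing over $\Delta,\Delta'$ proves the claim. ∎

We use the following exponents.

| Center $A$ | Exponent $p$ |
|---|---|
| $\{i\}$ | $-0.4$ at $i$, and $0.3$ elsewhere |
| $X$ (resp. $X'$) | $-1$ on $\{1,2\}$ (resp. $\{3,4\}$), and $0.5$ elsewhere |
| $E_{3,i},E'_{3,i}$ | $-0.45$ at $i$ (if $1\le i\le n$), and $0.25$ elsewhere |
| cell of block $t\ge4$ | $p_t$: $0.15$ on the regions of $t+1$, $0.1$ on those of $t$, and $0.05$ elsewhere |

These satisfy the hypotheses of Lemma 4 for all terms in (b), (c) and (d). Indeed, a coordinate outside the term gains $2$ in every inequality, which suffices. Inside a term, the only negative input exponent is at $i$ in (b), where $-0.4\ge-0.45+0.05$ and $-0.4+0.5\ge0.1$. At all other coordinates of a term, both input exponents are at least $0.05$ and exceed the output exponent by at least $0.05$.

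### A.4 Loading the input

Let $\psi^\circ$ be the restriction of $\psi(x)$ to sets of size at most $4R$. By Lemma 1, $\|\psi(x)-\psi^\circ\|\le G\rho^2$. Define
$$J_2=P(\psi^\circ,\psi^\circ),\qquad J_2'=P'(\psi^\circ,\psi^\circ),$$
$$J_3=2P(\psi^\circ,J_2)+P'(J_2,J_2),\qquad J_4=P(J_3,J_3),\qquad J_5=P(J_4,J_4).$$
The defects start at $4R$ and end at most at $64R+30\le70R$. The type rule therefore gives the following.

- Each type in $J_2$ is the type of a term in (a), (b), (d) or (e). No such term contains two disjoint types of this kind, so $P(J_2,J_2)=0$. The types in $J'_2$ have three cells, so $P(J_2,J_2')=0$.
- Each type in $J_3$ is empty, one cell of block $3$, or two cells of block $T-1$.
- No type in $J_4$ is empty. Its one-cell types are $X$, $X'$, $E_{\rm out}$ and cells of block $4$. Each of its two-cell types has one cell in block $3$ and one in block $2$ or $4$.
- Two disjoint types of $J_4$ fit in a term of $P$ only if both are single cells of block $4$. So each type in $J_5$ is one cell of block $5$.

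The same list shows that, for a cell $E$ of block $t\le5$, the part of $J_t$ of type $\{E\}$ comes only from the terms $A,A'\to E$, applied to the parts having the types of $A$ and $A'$.

We first estimate the part of $J_2$ of type $\{X\}$. The pairs $(U,U')=(\{1\},\{2\})$ and $(\{2\},\{1\})$ together give $x_1x_2\mathbf e_X$. For any other pair, put $j=|U|+|U'|$, $\Delta=U+U'+\{1,2\}$ and $e=|\Delta\cap\{1,2\}|$. Then $j-2+e\ge1$. Since $|\Delta\setminus\{1,2\}|\le j-2+e$, we have $p(\Delta)\le(j-2-e)/2$. The pair contributes at most $n^{O(j)}\tau^{j-2}$ at $X+\Delta$, and hence at most $n^{O(j)}\tau^{(j-2+e)/2}$ to the weighted norm. These contributions sum to at most $n^{O(1)}\tau^{1/2}\le\tau^{0.02}$. The same argument applies to $X'$.

Next, $\|\psi^\circ\|_{\{i\},p}=O(\sqrt{K_1})$, since each $U\ne\{i\}$ contributes at most $\sqrt{K_1}\,n^{O(|U|)}\tau^{0.1|U|}$. Now apply Lemma 4 for $t=3,4,5$. For each cell $E$ of block $t$, the part of $J_t$ of type $\{E\}$ equals its intended value times $\mathbf e_E$, up to $O(\tau^{0.02})$ in $\|\cdot\|_{E,p+0.02}$. In particular, $\frac12\le\|J_t\|\le G$ for $2\le t\le5$.

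Since $\lambda\Phi(b)=Q(b,b)/\rho$, claim (i) follows. For $\ell\ge2$, the errors in Definition 3 satisfy $\|\xi_\ell\|/(\theta\tau^{3k-3})\le\tau^k$. So (4) and the two vanishing products show that every approximate orbit satisfies
$$b_2\propto J_2+\rho(\psi^\circ+J_2')+O(G\rho^2),\qquad b_3\propto\rho J_3+O(G\rho^2),$$
$$b_4\propto J_4+O(G\rho),\qquad b_5\propto J_5+O(G\rho).\tag{5}$$

### A.5 Running the circuit

For a cell $E$ of block $t\ge5$, its *zone* is $\{E+\Delta:p_t(\Delta)\le R\}$. These sets have type $\{E\}$ and defect at most $20R$. For $t<T$, rescale $b_t$ so that its coefficient at $E_{t,0}$ is $1$. For $t=T$, keep the scale of $Q(b_{T-1},b_{T-1})$. Write $b_t=u_t+r_t$, where $u_t$ is the restriction to the zones of block $t$. We prove by induction that:

**(I)** On each zone, $u_t$ equals the intended value times $\mathbf e_E$, up to $O(\tau^{0.02})$ in $\|\cdot\|_{E,p_t}$.

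**(II)** $\|r_t\|\le\tau^{1.1R}$.

Outside a zone, $p_t(\Delta)+0.02|\Delta|\ge1.13R$. Inside a zone, a vector of Euclidean norm $G\tau^{1.1R}$ has weighted norm at most $G\tau^{0.1R}\le\tau^{0.02}$. Together with (5), these two facts give (I) for $t=5$, and $\|r_5\|\le G\tau^{1.13R}$.

Suppose that (I) and (II) hold up to time $t$. Before rescaling, the next vector is
$$P(u_t,u_t)+2P(u_t,r_t)+O(G\rho).$$
By the type rule, only the program terms from block $t$ to block $t+1$ contribute to $P(u_t,u_t)$. Each cell is produced by at most two of them, with strengths at most $2$ in absolute value. By Lemma 4, the coefficients at the cells therefore follow the program up to a new error $O(\tau^{0.02})$, and the rest of each zone has weighted norm $O(\tau^{0.02})$. In particular, the two copies of each value agree up to $O(\tau^{0.02})$.

After division by $v_0$, the last two steps of a round apply $v\mapsto2v^2-v^4$. This map fixes $0$ and $1$ and has zero derivative at both. So a round turns an error $e$ into $O(e^2+\tau^{0.02})$. This proves (I), with a constant independent of $t$.

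For (II), Lemma 4 gives
$$r_{t+1}=M_tr_t+O(G\tau^{1.13R}),\tag{6}$$
where $M_t$ applies $2P(u_t,\cdot)$, deletes the zones of block $t+1$, and rescales by a factor at most $2$. We have $\|M_t\|\le G$, and we claim that
$$\|M_{t+4}\cdots M_t\|\le\tfrac12.\tag{7}$$
In each factor, discard the summands of slack above $R/2$ and the sets in the support of $u$ with defect above $R/2$. By (I), this changes the product by at most $G\tau^{0.025R}\le\frac12$. It remains to show that the truncated product is zero.

A nonzero entry would require sets $U_0,\dots,U_5$, where a surviving summand at time $t+j$ sends $U_j$ to $U_{j+1}$. By the type rule, its term contains the cell of block $t+j$ supplied by $u_{t+j}$. Let $Y_j$ be the union of the other two cells of the term. The truncation gives
$$|(U_j\cup U_{j+1})+Y_j|\le R.$$
Either $Y_j$ is *backward*, with two cells of block $t+j-1$, or it is *forward*, with one cell of block $t+j$ and one of block $t+j+1$.

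For $j=1,2,3$, all but $3R$ coordinates of $Y_j$ lie in $Y_{j-1}\cup Y_{j+1}$. However, $Y_{j-1}$ meets at most one of the two regions of $t+j-1$, and $Y_{j+1}$ meets neither. So $Y_1,Y_2,Y_3$ are forward.

Let $E$ be the cell of block $t+2$ in $Y_2$. All but $2R$ coordinates of $U_2$ lie in $Y_1\cap Y_2\subseteq E$. All but $2R$ coordinates of $U_3$ lie in $Y_2\cap Y_3$, which is disjoint from $E$. Hence $|E\setminus U_2|\le3R$ and $|U_2+E|\le5R$. Thus $U_2$ lies in the zone of $E$, and $M_{t+1}$ deleted it. This proves (7).

By (6), $\|r_t\|\le G\tau^{1.13R}$ for $5\le t\le9$. By (6) and (7), $\|r_{t+5}\|\le\frac12\|r_t\|+G\tau^{1.13R}$. So $\|r_t\|\le G\tau^{1.13R}$ uniformly in $t$, which proves (II).

Return to unit vectors. By (5) and (I), $\|Q(b_t,b_t)\|\ge\rho/G$ for $t<T$, which gives (ii). Finally,
$$\mathbb E[c\,\alpha_{b_T}]=\theta\tau^{3k-1}\sum_Ca_C\,\tau^{1-|C|}\sqrt{K_C}\,(b_T)_C.$$
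In the sum, the term $E_{\rm out}$ has sign $f(x)$ and magnitude at least $1/G$. All other terms lie outside its zone and contribute at most $G\tau^{1.1R}$. This gives (iii). ∎

## Appendix B: Proof of Lemma 3

For vectors indexed by the neurons of a layer, $\langle u,u'\rangle$ is the *average* of $u_iu'_i$, and $|u|^2=\langle u,u\rangle$. Products of such vectors are entrywise. The notation $\tilde O$ hides factors $s^{O(1)}\log^{O(1)}(1/\varepsilon)$ with exponents independent of $C_2$. These include $L$ and $\tau^{-O(k)}$.

Let $W_\ell,z_\ell,h_\ell$ be the initial weights, preactivations and activations. Put $\zeta_\ell=W_\ell h_{\ell-1}$, $\delta_\ell=\partial N/\partial z_\ell$ and $x_0=x$. A second subscript $j$ denotes evaluation at $x_j$.

We use Gaussian and Bernstein tail bounds, and the following two facts. First, the norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. Second, let $\xi_i\in\mathbb R^S$ be independent, let $\epsilon_i$ be independent random signs, and let $F_i$ be $1$-Lipschitz with $F_i(0)=0$. The contraction inequality [15, Theorem 4.12] gives
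$$\mathbb E\sup_{\|\gamma\|_1\le4}\Big|\sum_i\epsilon_iF_i(\gamma\cdot\xi_i)\Big|=O\Big(\mathbb E\Big\|\sum_i\epsilon_i\xi_i\Big\|_\infty\Big).\tag{8}$$
By symmetrization, the same bound holds for $\sum_i(F_i(\gamma\cdot\xi_i)-\mathbb EF_i(\gamma\cdot\xi_i))$.

All estimates below hold simultaneously with probability $1-\tilde O(\varepsilon)\ge1-1/m$.

### B.1 The sample

For $\gamma\in\mathbb R^S$, put
$$\|\gamma\|_B^2=\sum_{j,j'}\gamma_j\gamma_{j'}B(x_j,x_{j'}),\qquad\Psi(\gamma)=\sum_{j,j'}\gamma_j\gamma_{j'}B(x_j,x_{j'})\psi(x_j).$$
We say that $\gamma$ *represents* a unit vector $b$ if $|S\gamma_j-(2+y_j)\alpha_b(x_j)|\le4\sqrt\varepsilon$ for all $j$. In this case $\|\gamma\|_1\le4$, and $\|\Psi(\gamma)\|\le8\|\gamma\|_B$ by Cauchy–Schwarz.

Let $\psi_B$ be a feature map of $B$. The vectors $(2+y)\psi$, $(2+y)\psi\otimes\psi_B$ and $(2+y)\psi\otimes\psi\otimes\psi_B$ have bounded norm. By Chebyshev's inequality, their sample means are within $\varepsilon$ of their expectations. By (2), $\mathbb E_{D^T}[(2+y)F]=Z^{-1}\mathbb E[(1+c)F]$ for every function $F$ of the input. Therefore, whenever $\gamma$ represents $b$, the following hold up to $O(\sqrt\varepsilon)$:
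$$\Psi(\gamma)=\frac{\Phi(b)}{Z^2},\qquad\sum_j\gamma_j=\frac{\mathbb E[c\alpha_b]}Z,\qquad\|\gamma\|_B^2=\frac{\sum_UB_UK_Ub_U^2+\frac14\mathbb E[c\alpha_b]^2}{Z^2}.\tag{9}$$

### B.2 The forward pass

We have $\langle h_{1,j},h_{1,j'}\rangle=qK(x_j,x_{j'})+\tilde O(\varepsilon^9)$. Given the earlier layers, the rows of $(\zeta_{\ell,j})_j$ are independent centered Gaussians with some covariance $\Sigma_\ell$. In particular, $\Sigma_2=\varepsilon^2K+\tilde O(\varepsilon^3)$ entrywise.

Note that $\sigma(z)=z/2+\kappa z^2+O(z^4)$. While the diagonal of $\Sigma_\ell$ is at most $2\varepsilon^2$, we have $\zeta_{\ell,j}=\tilde O(\varepsilon)$ and $h_{\ell,j}=\zeta_{\ell,j}/2+\tilde O(\varepsilon^2)$ entrywise. Hence $4\langle h_{\ell,j},h_{\ell,j'}\rangle=\Sigma_\ell(j,j')+\tilde O(\varepsilon^3)$. These errors add over the layers, so for $2\le\ell\le L-1$,
$$\langle h_{\ell,j},\zeta_{\ell,j'}\rangle=\tfrac12\varepsilon^2K(x_j,x_{j'})+\tilde O(\varepsilon^3),\qquad\langle h_{\ell,j},\mathbf 1\rangle=\tilde O(\varepsilon^3).\tag{10}$$
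In the second estimate, the bias cancels the mean of $\kappa\zeta^2$.

In layer $L$, the covariance is $K+\tilde O(\varepsilon)$. Since $\sigma'$ and its first two derivatives are bounded, Gaussian interpolation shows that $\mathbb E[\sigma'(\cdot)\sigma'(\cdot)]$ is Lipschitz in the covariance. Write the output weights as $\omega/w_L$, with $\omega$ standard normal. Then
$$\langle\omega\sigma'(z_{L,j}),\omega\sigma'(z_{L,j'})\rangle=B(x_j,x_{j'})+\tilde O(\varepsilon),\qquad\langle\omega^2,\sigma'(z_{L,j})\rangle=\tfrac12+\tilde O(\varepsilon).\tag{11}$$
The residuals are $r_j=y_j-N(x_j)=2+y_j+\tilde O(\varepsilon^2)$.

### B.3 The backward pass

For $2\le\ell\le L-1$, let $\Pi_\ell$ project onto the span of $h_{\ell,0},\dots,h_{\ell,S}$. We may generate the weights layer by layer as
$$W_{\ell+1}=W^\circ_{\ell+1}\Pi_\ell+\tilde W_{\ell+1}(I-\Pi_\ell),$$
where $W^\circ,\tilde W$ are independent copies. The forward pass does not depend on the matrices $\tilde W$.

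Put $\bar\delta_{\ell,j}=\sqrt w\,\delta_{\ell,j}/\varepsilon$ and $D_{\ell,j}=2\sigma'(z_{\ell,j})=\mathbf 1+4\kappa\zeta_{\ell,j}+\tilde O(\varepsilon^2)$. Then $\bar\delta_{\ell,j}=D_{\ell,j}(g_{\ell,j}+e_{\ell,j})$, where
$$g_{\ell,j}=\frac{\sqrt w}{2\varepsilon}\tilde W_{\ell+1}^\top\delta_{\ell+1,j},\qquad e_{\ell,j}=\frac{\sqrt w}{2\varepsilon}\Pi_\ell W^{\circ\top}_{\ell+1}\delta_{\ell+1,j}-\Pi_\ell g_{\ell,j}.$$
Condition on the sample, $W_1$, $W_2$, all $W^\circ$, $\omega$, and $\tilde W_{\ell+2},\dots,\tilde W_L$. The rows of $(g_{\ell,j})_j$ are then independent centered Gaussians. Their covariance $B^{(\ell)}$ is the first matrix in (11) if $\ell=L-1$, and is $\langle\bar\delta_{\ell+1,j},\bar\delta_{\ell+1,j'}\rangle$ otherwise. We claim that
$$|e_{\ell,j}|=\tilde O(\varepsilon^{10}),\qquad B^{(\ell)}(j,j')=B(x_j,x_{j'})+\tilde O(\varepsilon).\tag{12}$$

We argue downward in $\ell$, as long as the diagonal of $B^{(\ell)}$ is at most $5$. A matrix of bounded norm and rank at most $S+1$, fixed by the conditioning, maps $g_{\ell,j}$ to a vector with $|\cdot|=\tilde O(\sqrt{S/w})=\tilde O(\varepsilon^{10})$. This bounds $\Pi_\ell g_{\ell,j}$.

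For $\ell=L-1$, the other part of $e_{\ell,j}$ is $O(\varepsilon^{10})$, because $\|W_L^\circ\Pi_{L-1}\|=O(\varepsilon^9)$ and $\|\delta_{L,j}\|_2=O(\varepsilon^2)$. For smaller $\ell$, it equals
$$\tfrac12\Pi_\ell W^{\circ\top}_{\ell+1}\operatorname{diag}(D_{\ell+1,j})\,(g_{\ell+1,j}+e_{\ell+1,j}).$$
This matrix has rank at most $S+1$ and norm at most $1+\tilde O(\varepsilon)$. Hence
$$|e_{\ell,j}|\le(1+\tilde O(\varepsilon))|e_{\ell+1,j}|+\tilde O(\varepsilon^{10}),\qquad B^{(\ell)}=B^{(\ell+1)}+\tilde O(\varepsilon).$$
Summing over the layers proves (12) and keeps the diagonal below $5$.

### B.4 One updated layer

Put $u_\ell(\gamma)=\sum_j\gamma_jD_{\ell,j}g_{\ell,j}$. Let $\varphi(t)$ be either $t_+=\max(t,0)$ or $\sigma(\Lambda t)/\Lambda$. For $t>0$, the function $F(t)=\mathbb E\varphi(t\mathsf Z)$ equals $\kappa t$ or $\kappa\Lambda t^2/\sqrt{1+\Lambda^2t^2}$, respectively.

We claim that, simultaneously for all $\gamma$ with $\|\gamma\|_1\le4$ and $\|\gamma\|_B\ge\tau^{7k}$,
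$$\langle h_{\ell,j},\varphi(u_\ell(\gamma))\rangle=2\kappa\varepsilon^2\,\frac{F'(\|\gamma\|_B)}{\|\gamma\|_B}\,\alpha_{\Psi(\gamma)}(x_j)+\tilde O(\varepsilon^3).\tag{13}$$
Condition as in B.3. By (8), the supremum over $\gamma$ of the deviation of the left side from its mean has expectation $\tilde O(w^{-1/2})=\tilde O(\varepsilon^{12})$. By Markov's inequality and a union bound, it is at most $\varepsilon^3$ for all $\ell,j$.

It remains to compute the mean. Let $t^2=\gamma^\top B^{(\ell)}\gamma$. The $i$-th entry of $u_\ell(\gamma)$ is a centered Gaussian with standard deviation
$$t+\frac{4\kappa}t\sum_{j'}(\zeta_{\ell,j'})_i\,\gamma_{j'}\,(B^{(\ell)}\gamma)_{j'}+\tilde O(\varepsilon^2).$$
Apply $F$, expand to first order around $t$, and average against $h_{\ell,j}$. By (10), the constant term contributes $\tilde O(\varepsilon^3)$. By (10) and (12), the linear term gives (13).

The same concentration argument, together with $\mathbb E\sigma'(t\mathsf Z)=\frac12$, gives
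$$\langle h_{2,j},\sigma'(\Lambda u_2(\gamma))\,\zeta_{2,0}\rangle=\tfrac14\varepsilon^2K(x_j,x)+\tilde O(\varepsilon^3).\tag{14}$$
Since (13) and (14) are uniform in $\gamma$, they apply to vectors $\gamma$ that depend on the weights.

### B.5 The updated network

Let $z'_\ell,h'_\ell$ be the preactivations and activations of $N'$ at $x$. Put $o_{\ell,j}=\langle h_{\ell,j},h'_\ell\rangle+1/w_\ell$, where $w_\ell$ is the width of layer $\ell$. The gradient step gives exactly
$$z'_{\ell+1}=W_{\ell+1}h'_\ell+(\text{initial bias})+\frac{\eta w_\ell}S\sum_{j=1}^Sr_j\,o_{\ell,j}\,\delta_{\ell+1,j}.\tag{15}$$

*Layer 1.* We have $\|W_2\|=\tilde O(\varepsilon^{-2})$ and $\|\delta_{2,j}\|_2=O(\varepsilon)$. So $|\delta_{1,j}|=\tilde O(\varepsilon^8)$ and $|h'_1-h_{1,0}|=\tilde O(\varepsilon^{13})$. It follows that $\gamma_j=r_jo_{1,j}/(qS)$ represents $\psi(x)$.

*Layer 2.* By (12) and (15), $z'_2=\Lambda u_2(\gamma)+\zeta_{2,0}+\tilde O(\varepsilon^2)$ in $|\cdot|$. Expand $\sigma$ to first order around $\Lambda u_2(\gamma)$, and apply (13) and (14). This gives $o_{2,j}=\frac14\varepsilon^2\alpha_b(x_j)+\tilde O(\varepsilon^3)$, where
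$$b=\psi(x)+8\kappa\Lambda\frac{F'(\|\gamma\|_B)}{\|\gamma\|_B}\Psi(\gamma).$$
By (9), the three equalities $\|\gamma\|_B=\nu/Z$, $Z=Z_0$ and $F'(\|\gamma\|_B)=\kappa$ hold up to relative error $n^{O(1)}\tau^k$. By Lemma 2(i), $b$ is therefore within $\tau^{k/2}$ of $\psi(x)+\lambda\Phi(\psi(x))$, and $\|b\|\ge4$.

With $b_2=b/\|b\|$ and $\mu_2=\|b\|/4$, we obtain the case $\ell=2$ of the following invariant: $b_2,\dots,b_\ell$ is an approximate orbit, and
$$\mu_\ell\ge1,\qquad|h'_\ell|\le\mu_\ell/\varepsilon,\qquad\Big|\frac{o_{\ell,j}}{\varepsilon^2\mu_\ell}-\alpha_{b_\ell}(x_j)\Big|\le\sqrt\varepsilon\quad\text{for all }j.\tag{16}$$

*Middle layers.* Assume (16) for some $\ell\le L-2$. Then $\gamma_j=r_jo_{\ell,j}/(\varepsilon^2\mu_\ell S)$ represents $b_\ell$. By (9) and Lemma 2(ii), $\|\Psi(\gamma)\|\ge\tau^{6k}/2$, and so $\|\gamma\|_B\ge\tau^{7k}$.

Since $\|W_{\ell+1}\|=O(1)$ and $|\sigma(t)-t_+|\le1$, equation (15) gives
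$$h'_{\ell+1}=\varepsilon^{-4}\mu_\ell\big(u_{\ell+1}(\gamma)_++\tilde O(\varepsilon^3)\big)$$
in $|\cdot|$, where $|u_{\ell+1}(\gamma)|=O(1)$. By (13), the invariant holds for $\ell+1$ with
$$b_{\ell+1}=\frac{\Psi(\gamma)}{\|\Psi(\gamma)\|},\qquad\mu_{\ell+1}=\varepsilon^{-4}\mu_\ell\,\frac{\|\Psi(\gamma)\|}{\pi\|\gamma\|_B}.$$
Indeed, the new error in (16) is $\tilde O(\varepsilon)\le\sqrt\varepsilon$. The previous error is absorbed through (9) into $\xi_\ell$, which has norm $O(\sqrt\varepsilon)\le\tau^{6k}$.

*Output.* Define $\gamma$ in the same way for $\ell=L-1$, and put $Y=\sum_j\gamma_j\sigma'(z_{L,j})$. Since $\|W_L\|=O(1/\varepsilon)$, we have $|W_Lh'_{L-1}|=O(\varepsilon^{-12}\mu_{L-1})$. So (15) gives, in $|\cdot|$,
$$h'_L=\varepsilon^{-13}\mu_{L-1}\big((\omega Y)_++O(\varepsilon)\big).$$
The step changes $\omega$ by $O(\eta w_L)=O(\varepsilon)$ in $|\cdot|$, and the output bias stays bounded. Hence
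$$N'(x)\propto\frac1{2w_L}\sum_i\omega_i^2Y_i+\frac1{2w_L}\sum_i\operatorname{sign}(\omega_i)\,|\omega_i^2Y_i|+O(\varepsilon).$$
By (11), the first term is $\frac14\sum_j\gamma_j+\tilde O(\varepsilon)$. The signs of $\omega$ are independent of its magnitudes and of the forward pass. So, by (8) and Markov's inequality, the second term is at most $\varepsilon$ in absolute value, uniformly in $\gamma$. By (9),
$$N'(x)\propto\mathbb E[c\,\alpha_{b_{L-1}}]+O(\sqrt\varepsilon),$$
and the error is below $\tau^{6k}$ when $C_2$ is large. ∎
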